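# Learning Epistasis with Gene-Set Kernel Machines in a Recombining Population

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel machines let markers within a gene-set interact without specifying how. It has remained unclear how much such interactions can add to genetic risk prediction, and how the answer depends on the kernel and the gene-sets. For independent markers, each further order of interaction multiplies the required sample size by the size of the gene-set. We show that linkage disequilibrium changes this picture. For a long chromosome in a neutral Wright–Fisher population, we derive the exact limiting prediction error of gene-set kernel machines for polygenic traits with interactions of unrestricted order. A kernel enters the limit only through the distribution of its variance over genomic ranges, and the error is determined by a one-dimensional Liouville equation. Among $M$ markers, interactions within gene-sets of size $M^\beta$ require exactly $1/(1-\beta)$ times as many subjects as additive effects. We also obtain the error under a misspecified kernel. A linear score is asymptotically optimal whenever the interacting gene-sets have size $M^{o(1)}$, and with enough subjects it recovers all interactions with $\beta<1$. In contrast, an equally weighted naive Bayes sum over gene-sets of fixed size recovers at most two thirds of the learnable variance.

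**Keywords:** Ancestral recombination graph; Epistasis; Gene-set analysis; Kernel machine regression; Learning curve; Linkage disequilibrium; Risk prediction

## 1. INTRODUCTION

Most genetic risk scores are linear in the markers, although the biology they summarize is not. Whether non-linear effects can improve prediction is a long-standing question in human genetics (Hill et al. 2008; Brandes et al. 2022). Kernel machines (KM) are a natural tool for it, since they model interactions within a genomic region without listing them (Liu et al. 2007; Akdemir 2014).

Minnier et al. (2015) fit a KM to each gene-set and combine the fits under a naive Bayes working assumption. They prove root-$n$ consistency for a fixed collection of finite-rank kernels, and leave open how the kernel and the gene-sets should be chosen. A theory with fixed dimension does not describe a polygenic trait, whose weak effects outnumber the subjects. For such a trait one needs the learning curve, that is, the prediction error as a function of the sample size.

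Two kinds of learning curve are available. Genetic formulas for additive traits replace the genome by an effective number of independent segments (Daetwyler et al. 2008; Goddard 2009), and random matrix theory makes such calculations exact when the covariance spectrum is given (Dobriban and Wager 2018). Results for non-linear kernels assume independent or nearly independent coordinates (El Karoui 2010; Ghorbani et al. 2021). In that setting, interactions of order $d$ within windows of $L$ out of $M$ coordinates need about $ML^{d-1}$ subjects (Misiakiewicz and Mei 2022). Chromosomes, however, share long segments by descent. To our knowledge, no learning curve for a non-linear trait has been derived from a population-genetic model.

We derive such a curve for the standard neutral model with recombination. The main step is to show that the non-linear part of a kernel on $L$ markers acts like a linear kernel on unobserved sites that mutate at a rate of order $L$. The order of an interaction then drops out and only its range remains. The model is given in Section 2 and the optimal learning curve in Section 3. Section 4 treats misspecified kernels, linear scores and naive Bayes. Section 5 discusses the scope of the results. Formal statements and proofs are in Appendix A.

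## 2. GENE-SET KERNEL MACHINE MODEL

Each subject carries one haplotype $Z\in\{-1,1\}^M$ of $M$ single-nucleotide polymorphisms (SNPs). The population distribution $\mu$ of haplotypes is drawn from the stationary law of the neutral Wright–Fisher diffusion. Each SNP flips at rate $\theta/4$, and each link between adjacent SNPs recombines at rate $r/2$, where $\theta,r>0$ are fixed. With $\chi_A(z)=\prod_{x\in A}z_x$ and $m_A=\mu(\chi_A)$, the diffusion is

$$dm_A=\Big\{-\frac{\theta|A|}{2}m_A+\frac r2\sum_{b=1}^{M-1}\big(m_{A\cap[1,b]}\,m_{A\cap(b,M]}-m_A\big)\Big\}dt+d\xi_A, \tag{1}$$

where the martingales $\xi_A$ satisfy $d\langle\xi_A,\xi_B\rangle=\mathrm{Cov}_\mu(\chi_A,\chi_B)\,dt$. Given $\mu$, the training haplotypes $Z_1,\dots,Z_n$ and a future haplotype $Z_0$ are independent draws from $\mu$. We let $M\to\infty$ with

$$n/D\to\alpha\in(0,\infty),\qquad D=\frac{rM}{2\log M}.$$

Asymptotically, $D$ is the effective number of segments of Goddard (2009).

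Divide the chromosome into consecutive gene-sets $I$ of size $L$, where $L$ divides $M$. An *elementary kernel* is

$$k(z,z')=\frac LM\sum_I F\{q_I(z,z')\},\qquad q_I(z,z')=\frac1L\sum_{x\in I}z_xz'_x, \tag{2}$$

where $F$ is any power series with nonnegative coefficients and $F(1)=1$. This covers the linear and identity-by-state kernels, polynomial kernels of any degree, and Gaussian kernels $F(q)=e^{-b(1-q)}$ of any bandwidth. Both $F$ and $L$ may vary with $M$, with $L$ either constant or tending to infinity.

A *gene-set kernel* $K$ is a combination of finitely many elementary kernels with fixed nonnegative weights, centered under $\mu$ in each argument. Its terms may use different gene-set sizes. We treat the centering as known.

Given $\mu$, the genetic effect $h$ is a mean-zero Gaussian process, independent of the sampled haplotypes, whose covariance is a gene-set kernel $K_*$. Thus $h$ is a sum of independent non-linear gene-set effects, as in the mixed-model form of a KM (Liu et al. 2007). Outcomes are conditionally independent and follow either

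$$\text{(G)}\quad Y=h(Z)+\epsilon,\ \ \epsilon\sim N(0,\sigma^2),\ \sigma>0,\qquad\text{or}\qquad\text{(B)}\quad \operatorname{logit}P(Y=1\mid Z,h)=b_0+h(Z). \tag{3}$$

## 3. OPTIMAL PREDICTION OF A NON-LINEAR TRAIT

### 3.1 The Range Profile

Let $q_0=1/(1+\theta)$, the mean of $q_I(Z_1,Z_2)$. For each elementary kernel we assume that the limits

$$\beta=\lim\frac{\log L}{\log M},\qquad v=\lim E\big[1-F\{q_I(Z_1,Z_2)\}\big],\qquad a=\lim\,(1-q_0)F'(q_0)$$

exist, as they always do along a subsequence. The *range profile* of the kernel is the following measure on $[0,1]$:

$$a\,\delta_0+(v-a)\,\delta_\beta. \tag{4}$$

It is nonnegative, because for $\beta>0$ we have $v=\lim\{1-F(q_0)\}\ge a$ by convexity. The profile $w_K$ of a gene-set kernel is the corresponding weighted sum, and $|w_K|$ is its total mass. For example, a Gaussian kernel with $b\to\infty$ and $L\to\infty$ describes interactions of unbounded order and has profile $\delta_\beta$.

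Let $w_*\ne0$ be the profile of $K_*$ and let $U\sim N(0,|w_*|)$. From now on, $Y$ is shifted and scaled by the constants that would give it mean 0 and variance 1 if $h(Z)$ were $U$. Put $f(t)=E\{Y\mid h(Z)=t\}$ and $c=Ef'(U)$. The *trait profile* is the probability measure

$$p=c^2w_*+(1-c^2|w_*|)\,\delta_1 .$$

It places the residual variance, which is positive, at range 1. We write $P(\beta)=p([0,\beta])$.

### 3.2 The Learning Curve

For a finitely supported measure $w$ on $[0,1]$ with $w(\{1\})>0$, consider the equations

$$u(\beta)=\frac\alpha\kappa\int\{1-\max(\beta,\beta')\}\,e^{-u(\beta')}\,w(d\beta'),\qquad \kappa=\int e^{-u}\,dw . \tag{5}$$

They have a unique solution, and we write $\kappa=\kappa(w)$. The first is the Liouville equation $-u''=(\alpha/\kappa)e^{-u}w$, with $u'(0-)=0$ and $u(1)=0$.

We measure a predictor $\hat Y$ by $\mathcal E=E(Y_0-\hat Y)^2$, averaged over the population, the effects and the data. Under (B) this is a rescaled Brier score. Theorem 1 shows that the optimal error converges to

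$$\kappa(p)=1-\int\big(1-e^{-u(\beta)}\big)\,p(d\beta), \tag{6}$$

and that kernel ridge regression attains it. Under (G) the optimum is over all predictors, including those that know $\mu$ and $K_*$. Under (B) it is over all predictors linear in the training outcomes, with arbitrary dependence on $\mu$ and the haplotypes.

Suppose that all genetic variance lies at one range, so $p=\eta\delta_\beta+(1-\eta)\delta_1$. Then $\kappa=1-\eta R$, where the recovered fraction $R$ solves

$$-\log(1-R)=(1-\beta)\,\alpha\,\eta\,\frac{1-R}{1-\eta R}. \tag{7}$$

The sample size and the range enter only through $(1-\beta)\alpha$. Interactions of arbitrarily high order among $\sqrt M$ adjacent SNPs therefore need just twice as many subjects as additive effects. At the other extreme $u(1)=0$, so even pairwise interactions act as noise when they are spread over the whole chromosome.

## 4. CHOOSING KERNELS AND COMBINING GENE-SETS

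### 4.1 A Misspecified Kernel

For a working gene-set kernel $K$ and a fixed penalty $\tau>0$, the KM predictor is

$$\hat Y=[K(Z_0,Z_j)]_{j\le n}^{\top}\big([K(Z_i,Z_j)]_{i,j\le n}+\tau \mathbb I\big)^{-1}(Y_1,\dots,Y_n)^\top ,$$

where $i,j$ run over the training subjects. Its *working profile* is $w=w_K+\tau\delta_1$. Theorem 1 also gives

$$\mathcal E\to\frac{d}{dt}\,\kappa(w+tp)\Big|_{t=0+}. \tag{8}$$

Two KMs with the same working profile thus have the same limiting error for every trait in the model. In particular, if all working gene-sets have size $M^{o(1)}$, the choice of kernel amounts only to a rescaling of the penalty.

### 4.2 Linear Scores

For ridge regression on the SNPs we may take $w=\delta_0+\tau\delta_1$. Define $y\in(0,\alpha)$ by $\tau=(\alpha/y-1)e^{-y}$. Appendix A.2 evaluates (8) as

$$\mathcal E_{\rm lin}=\frac{\int(1+\beta y)\,e^{-(1-\beta)y}\,p(d\beta)}{1+y-y^2/\alpha}. \tag{9}$$

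There are three consequences.

1. If $p((0,1))=0$, a tuned linear score is optimal for every $\alpha$, however non-linear the gene-set effects are.
2. For every $p$, the error of the tuned linear score tends to $p(\{1\})$ as $\alpha\to\infty$. Through linkage disequilibrium, it eventually recovers all interactions with $\beta<1$.
3. As $\alpha\to0$, the optimal KM improves on the tuned linear score by $\alpha\{\int_0^1P^2-(\int_0^1P)^2\}+O(\alpha^2)$. The coefficient is positive exactly when $p((0,1))>0$.

The advantage of non-linear kernels in this model therefore comes from interactions of intermediate range.

### 4.3 Naive Bayes Aggregation

Now fit gene-sets of a fixed size $L$ separately and add the fits with a common weight $\gamma$:

$$\hat Y_{\rm NB}=\gamma\sum_I\frac1n\sum_{j=1}^nk_I(Z_0,Z_j)Y_j,\qquad k_I(z,z')=\sum_{A,A'\subseteq I}b_{AA'}(\mu_I)\,\bar\chi_A(z)\bar\chi_{A'}(z'). \tag{10}$$

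A bar denotes centering under $\mu$. The symmetric matrix $b$ is any fixed continuous function of the haplotype frequencies $\mu_I$ in the gene-set. It is the same function for every $I$, and we require $Ek_I(Z,Z)>0$. An example is the ridge fit $k_I=\bar\Phi^\top(\Sigma_I+\tau\mathbb I)^{-1}\bar\Phi$ for any feature map $\Phi$ with population covariance $\Sigma_I$.

Theorem 2 shows that under (G), for any deterministic choice of $\gamma$, the explained variance satisfies

$$\limsup\,(1-\mathcal E)\le\frac{\alpha\big(\int_0^1P\big)^2}{1+\alpha\int_0^1(2-\beta)P(\beta)\,d\beta}\le\frac23\,p([0,1)). \tag{11}$$

Joint fitting explains all of $p([0,1))$ as $\alpha\to\infty$. The naive Bayes sum misses at least a third of it for every $\alpha$.

## 5. DISCUSSION

For a polygenic trait in a recombining population, the choices of kernel and gene-sets reduce to the choice of a measure on genomic ranges. Equations (5) and (8) give the best choice and the cost of any other.

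The model has limits. It concerns one haploid chromosome, a neutral population of constant size, and effects spread evenly along the chromosome. Dominance and a few genes of large effect are excluded, so there is no conflict with the gain from a non-linear kernel that Minnier et al. (2015) found for type I diabetes. Bound (11) concerns a common weight and does not cover their LASSO reweighting. For binary outcomes we do not claim optimality over procedures that are non-linear in the outcomes.

The diffusion limit is taken before $M\to\infty$, and the large parameter in the proofs is $\log M$. Convergence may therefore be slow. We have not assessed the finite-sample accuracy of the formulas numerically.

## A. APPENDIX A: THEORETICAL JUSTIFICATION

Constants $C$ never depend on $M$. We identify a kernel with its integral operator on $L^2(\mu)$, so that $\|K\|_F^2=E\{K(Z_1,Z_2)^2\mid\mu\}$. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$.

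### A.1 Convergence of the prediction error

**Theorem 1.** *Assume the setting of Sections 2 and 3.1, with $n/D\to\alpha\in(0,\infty)$.*

*(i) System (5) has a unique solution.*

*(ii) Under (G) or (B), the error of the KM predictor with working profile $w$ converges to the derivative in (8), which exists. For $w=p$ the limit is $\kappa(p)$.*

*(iii) The infimum of $\mathcal E$ converges to $\kappa(p)$. Here the infimum is over all functions of $(\mu,Z_0,\dots,Z_n,Y_1,\dots,Y_n)$ under (G), and over those linear in $(Y_1,\dots,Y_n)$ under (B).*

**Proof**—There are six steps. Steps 1 and 2 replace the kernel by a linear kernel on auxiliary sites. Steps 3 and 4 find its spectrum. Steps 5 and 6 pass to the sample and to the prediction error.

We enlarge the haplotypes by finitely many *layers* of unobserved sites. A layer of *rate* $\ell\ge\min(\theta,1)$ has one site at each position. That site is completely linked to the SNP there and flips at rate $\ell/4$. The SNPs form layer 0, of rate $\theta$. Equation (1) still holds, with $\theta|A|$ replaced by the total rate $\ell(A)$. The law of the observed SNPs is unchanged.

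We use the standard genealogical description of a stationary sample (Griffiths and Marjoram 1997; Griffiths et al. 2016):

- Backward in time, each pair of lineages merges at rate 1. Each lineage is cut at each link at rate $r/2$, and its two sides then follow different parents.
- Given the genealogies, the alleles at different sites are independent.
- If the process is stopped at a fixed time, the remaining lineages receive independent haplotypes from an independent stationary population.

Finitely many (haplotype, position) pairs, grouped by lineage, form a Markov chain on partitions (Esser et al. 2016).

#### Step 1. Dependence across a gap

**Lemma 1.** *Take at most $k$ sampled haplotypes and $k$ positions, split into a left and a right group by a gap of $d$ links. The joint law of the alleles in the two groups is within $C_k/d$ of the product law in total variation. Consequently, if $\zeta_x$ are uniformly bounded mean-zero functions of the alleles of a fixed-size sample at position $x$, then for every interval $I$,*

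$$E\Big(|I|^{-1}\sum_{x\in I}\zeta_x\Big)^4\le C/|I|. \tag{A.1}$$

*Proof.* We use a loose-linkage coupling, in the spirit of Jenkins et al. (2015). Restrict the partition chain to the left and right groups. The cutting rates of the two restrictions are those of two independent chains. The same holds for the merging rates unless some block meets both groups, in which case the rates differ by at most $C_k$ in total. We can thus couple with an independent pair so that the coupling fails at rate at most $C_k$, and only while some block meets both groups.

Let $T$ be the time at which every position has a common ancestor, so $ET\le2k$. A given left point and right point join at rate 1 and separate at rate at least $rd/2$. Counting these jumps shows that their expected time together before $T$ is at most $2(1+ET)/(rd)$. Summing over pairs proves the first claim.

For $x_1\le x_2\le x_3\le x_4$, it follows that $|E\prod_i\zeta_{x_i}|\le C/\{1+\max(x_2-x_1,\,x_4-x_3)\}$. The sum of these bounds is $O(|I|^3)$. ∎

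The next lemma extends the two-site calculation of Ohta and Kimura (1969) uniformly to sets of any size. Put $v(A)=1-Em_A^2$.

**Lemma 2.** *Let $A$ and $B$ be nonempty sets of sites, with $A$ to the left of $B$ and $d\ge1$ links between them. Let $s$ be the number of links inside their two spans, and let $\Delta=\Delta(A,B)=\mathrm{Cov}_\mu(\chi_A,\chi_B)$.*

*(a) $E\Delta^2\le5/(rd)$. If $s=0$, then $E\Delta^2\le5/\{rd+\ell(A\cup B)\}$.*

*(b) $rd\,E\Delta^2-v(A)v(B)\to0$ uniformly as $\{s+\ell(A\cup B)\}/d\to0$.*

*Proof.* A link in the gap contributes $-r\Delta/2$ to the drift of $\Delta$. A link $b$ that divides $A$ into a left part $A'$ and a right part $A''$ contributes $r(m_b\Delta_b-\Delta)/2$, where $m_b=m_{A'}$ and $\Delta_b=\Delta(A'',B)$. Links inside $B$ are symmetric. The quadratic variation of $\Delta$ has rate

$$\mathrm{Var}_\mu(\bar\chi_A\bar\chi_B)=(1-m_A^2)(1-m_B^2)+4m_Am_B\Delta-\Delta^2 .$$

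Itô's formula for $\Delta^2$ and stationarity give

$$\{rd+rs+\ell(A\cup B)+3\}E\Delta^2=r\sum_bE(\Delta\,m_b\Delta_b)+E\{(1-m_A^2)(1-m_B^2)+4m_Am_B\Delta\}. \tag{A.2}$$

The last expectation is at most 5, which settles the case $s=0$. In general, apply (A.2) to the pair that maximizes $E\Delta^2$ among all pairs with this gap. By Cauchy–Schwarz, the sum over $b$ is at most $sE\Delta^2$. This proves (a).

In the limit in (b) we have $d\to\infty$, and (a) and (A.2) give $rd\,E\Delta^2=E(1-m_A^2)(1-m_B^2)+o(1)$. Let $T_x\sim\mathrm{Exp}(1)$ be the coalescence time of two haplotypes at site $x$, and let $\ell_x$ be its rate. By Jensen's inequality,

$$Em_A^2=E\exp\Big(-\sum_{x\in A}\ell_xT_x\Big)\le\frac1{1+\ell(A)}.$$

Hence $|\mathrm{Cov}(m_A^2,m_B^2)|\le C/k$ if either set has more than $k$ sites. Otherwise it is at most $C_k/d$ by Lemma 1. This proves (b). ∎

#### Step 2. Reduction to linear kernels

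For layer $j$, of rate $\ell_j$, put

$$K^j(z,z')=\frac1{Mv_j}\sum_x\bar z_{x,j}\bar z'_{x,j},\qquad v_j=\frac{\ell_j}{1+\ell_j}.$$

Then $E\operatorname{tr}K^j=1$, and $E\|K^j\|_F^2=O(1/D)$ by Lemma 2(a). For each elementary kernel with $0<\beta<1$, introduce a layer $j$ of rate $L$. Define $K^\circ$ from $K$ by replacing each centered elementary kernel with

$$vK^0\ \text{ if }\beta=0,\qquad aK^0+(v-a)K^j\ \text{ if }0<\beta<1,\qquad aK^0\ \text{ if }\beta=1.$$

Let $w^\circ$ be the restriction of $w_K$ to $[0,1)$.

**Lemma 3.** *We have $E\|K-K^\circ\|_F^2=o(1/D)$ and $EK(Z_1,Z_2)^4=o(1/D)$. Moreover, $K(Z,Z)\to|w_K|$ and $K^\circ(Z,Z)\to|w^\circ|$ in $L^2$.*

*Proof.* It suffices to treat one elementary kernel. Since $|F|\le1$ on the unit disc and $q_0<1$, Cauchy's estimates give, uniformly in $F$,

$$F'(q_0)\le C,\qquad |F(q)-F(q_0)-F'(q_0)(q-q_0)|\le C(q-q_0)^2\quad(-1\le q\le1). \tag{A.3}$$

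Let $R_I$ be the centered version of this remainder at $q=q_I$. Centering is a projection, so (A.1) gives $E\|R_I\|_F^2\le C/L$. If $a_M,v_M$ are the quantities that converge to $a,v$, then

$$K=a_MK^0+\frac LM\sum_IR_I,\qquad E\operatorname{tr}R_I=v_M-a_M .$$

Suppose $\beta<1$, and take $j=0$ if $\beta=0$. Let $B_I$ be defined like $K^j$, but averaging only over $x\in I$. Lemma 2(a) bounds $E\|B_I\|_F^2$ by $C/L$ if $\beta>0$, and by $C(1+\log L)/L$ if $\beta=0$. Thus $R'_I=R_I-(v_M-a_M)B_I$ satisfies $E\|R'_I\|_F^2=o(\log M)/L$.

Because $F$ has nonnegative coefficients, $F(q_I)$ is a convex combination of the kernels $\chi_A\otimes\chi_A$. Therefore

$$R'_I=\sum_Ac_A\,\bar\chi_A\otimes\bar\chi_A,\qquad\sum_A|c_A|\le C,\qquad\sum_Ac_Av(A)=E\operatorname{tr}R'_I=0,$$

where each $A$ lies over $I$ and has $\ell(A)\le CL$. If $I$ and $J$ are $i$ gene-sets apart, the gap between any two such sets is $L\{i+O(1)\}$. Lemma 2(b) then gives

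$$|E\operatorname{tr}(R'_IR'_J)|=\Big|\sum_{A,B}c_Ac_BE\Delta(A,B)^2\Big|\le\frac{\varepsilon(i)}{Li},$$

where $\varepsilon(i)\downarrow0$ does not depend on $M$. Use Cauchy–Schwarz for $i\le i_0$ and this bound for $i>i_0$:

$$E\Big\|\frac LM\sum_IR'_I\Big\|_F^2\le\frac{i_0\,o(\log M)+C\varepsilon(i_0)\log M}{M}.$$

Letting $M$ and then $i_0$ tend to infinity proves the first claim. If $\beta=1$, apply the same splitting to $R_I$ and use Lemma 2(a) for distant pairs. The bound becomes $C\{1+\log(M/L)\}/M=o(1/D)$.

Next, $K^\circ(Z_1,Z_2)$ is the conditional expectation, given $(\mu,Z_1,Z_2)$, of an average as in (A.1), built from the products $(Z_1-Z_3)_{x,j}(Z_2-Z_4)_{x,j}$. Its fourth moment is thus $O(1/M)$. Since $K-K^\circ$ is bounded, the second claim follows from the first.

Finally, $k(Z,Z)=1$ and $k(Z_1,Z_2)\to1-v$ in $L^2$. The latter follows from Lemma 1 when $L$ is fixed, and from (A.1) and (A.3) when $L\to\infty$. Centering gives $K(Z,Z)\to v$. Likewise, Lemma 1 gives $K^j(Z,Z)\to1$. ∎

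#### Step 3. Products of covariances

Take $k$ sites $e$ at distinct positions, with rates $\ell_e$, and put $v_e=\ell_e/(1+\ell_e)$. A gap of $d_j$ links between consecutive positions has *size* $g_j=rd_j/2$. Sort the sizes as $\gamma_1\le\dots\le\gamma_{k-1}$. Put $\Pi_s=\gamma_1\cdots\gamma_s$ and $\Pi_0=\Pi_{-1}=1$. Expansions in products of inverse gaps appear, for the stationary partition chain, in Lambert et al. (2021). We need one for centered moments that is uniform in the mutation rates.

Regard each site as an edge with two ends. A *graph* $H$ is a partition into vertices of the ends of some of the edges. If $e(i)$ is the edge with end $i$, put

$$\Psi(H)=E\prod_{V\in H}\mu\Big(\prod_{i\in V}\bar z_{e(i)}\Big).$$

This vanishes when some vertex has degree one.

The *rank* of $H$ is its number of vertices minus its number of components. Splitting a vertex or deleting a loop does not lower the rank. Merging two vertices lowers it by at most one.

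A vertex *straddles* a gap if it has ends on both sides. Let $H^{V,j}$ be the result of splitting $V$ at gap $j$, and let $H_{VV'}$ be the result of merging $V$ and $V'$. Let $H_S$ be the result of making each end in $S$ its own vertex. Let $\lambda(H)=\sum g_j$, summed over the pairs $(V,j)$ with $V$ straddling gap $j$. We claim that

$$\Big\{\lambda(H)+\sum_{e\in H}\ell_e\Big\}\Psi(H)=\sum_{V\text{ straddles }j}g_j\Psi(H^{V,j})+\sum_{\text{loops }e}\ell_e\Psi(H\setminus e)+\mathcal B(H), \tag{A.4}$$

where

$$\mathcal B(H)=\sum_S(-1)^{|S|}\sum_{\{V,V'\}\subseteq H_S}\big\{\Psi((H_S)_{VV'})-\Psi(H_S)\big\}.$$

To prove this, note that the uncentered moment is $\Psi_0(H)=E\exp(-\sum_e\ell_eT_e)$. Here $T_e$ is the time at which the ends of $e$ meet in the partition chain started from $H$. If $\mathcal A$ is the generator of that chain, then $\mathcal A\Psi_0(H)=\sum_{e\text{ not a loop}}\ell_e\Psi_0(H)$.

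Extend all maps linearly to formal sums of graphs. Let $\sigma_i$ detach end $i$ and let $\mathcal P=\prod_i(1-\sigma_i)$, so that $\Psi=\Psi_0\circ\mathcal P$. Apply the backward equation to $\mathcal PH=\sum_S(-1)^{|S|}H_S$. It has three parts.

- Cutting commutes with every $\sigma_i$. This gives the terms in $g_j$.
- Let $\mathcal MH=\sum_{\{V,V'\}}(H_{VV'}-H)$. Then $\sigma_i\mathcal MH$ depends only on the partition of the ends other than $i$. Hence $\sigma_i\mathcal M\mathcal P=0$ and $\mathcal M\mathcal P=\mathcal P\mathcal M\mathcal P$. This gives $\mathcal B(H)$.
- An edge is a loop of $H_S$ exactly when it is a loop of $H$ with neither end in $S$. The mutation side is therefore $\sum_e\ell_e\Psi(H)-\sum_{\text{loops}}\ell_e\Psi(H\setminus e)$.

Together these prove (A.4).

**Lemma 4.** *If $H$ has rank at least $s$, where $0\le s\le k-1$, then $|\Psi(H)|\le C_k/\Pi_s$, uniformly in the positions and rates.*

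*Proof.* Use induction on $s$, the case $s=0$ being trivial. We may assume that all degrees are at least two, so there are at least as many edges as vertices. Within a component, the gap immediately to the right of each edge other than the rightmost is straddled. So at least $s$ gaps are straddled, and $\lambda(H)\ge\gamma_s$.

Every graph in $\mathcal B(H)$ has rank at least $s-1$. By (A.4), $|\Psi(H)|$ is at most $C_k/\Pi_s$ plus the largest $|\Psi|$ among graphs obtained by one split or one loop deletion. Those graphs have rank at least $s$. Each such move lowers the number of ends minus the number of vertices, so the iteration stops within $2k$ moves. ∎

Now let $H$ be 2-regular, that is, a disjoint union of cycles, and let $s$ be its rank. Consider a sequence of configurations in which the order of the gaps is fixed, $\gamma_1\to\infty$, $\gamma_{j+1}/\gamma_j\to\infty$, and each $\ell_e/\gamma_j$ tends to $0$ or $\infty$. Call $H$ *admissible* if $s=0$, or if all of the following hold:

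- The largest straddled gap is $\gamma_s$, and exactly two vertices straddle it.
- Every edge that is not a loop has $\ell_e=o(\gamma_s)$.
- Regrouping the four ends of those two vertices into a left pair and a right pair gives an admissible graph $H'$. This graph has rank $s-1$.

**Lemma 5.** *Along such a sequence, $\Pi_s\Psi(H)/\prod_{e\in H}v_e$ tends to $2^{-s}$ if $H$ is admissible and to 0 otherwise.*

*Proof.* Use induction on $s$, and then on the number of edges. For $s=0$ we have $\Psi(H)=E\prod_e\{1-\mu(z_e)^2\}$, and Lemma 1 applies.

Let $s\ge1$. The splitting terms in (A.4) vanish for a 2-regular graph. Put $\lambda^*(H)=\lambda(H)+\sum_{e\text{ not a loop}}\ell_e$, which is unchanged by deleting loops. Iterating (A.4) over the loops gives

$$|\Psi(H)|\le\frac{C}{\lambda^*(H)\,\Pi_{s-1}}. \tag{A.5}$$

The limit is therefore 0 unless $\gamma_s$ is the largest straddled gap and all non-loops have rate $o(\gamma_s)$. Assume both conditions.

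Suppose some loops have $\ell_e/\gamma_s\to\infty$. Dividing (A.4) by their total rate expresses $\Psi(H)$ as a convex combination of the corresponding $\Psi(H\setminus e)$, plus $o(1/\Pi_s)$. These loops have $v_e\to1$, and deleting them does not affect admissibility. The induction hypothesis applies.

We may now assume that all rates are $o(\gamma_s)$. Let $c_H$ be the number of vertices straddling $\gamma_s$. It is even, since the number of ends on each side is even. In $\mathcal B(H)$, a merger with $S\ne\emptyset$ either restores $H$ or leaves a vertex of degree one. Hence

$$c_H\gamma_s\Psi(H)=\sum_{\{V,V'\}\subseteq H}\Psi(H_{VV'})+o(1/\Pi_{s-1}). \tag{A.6}$$

If $V$ and $V'$ lie in different components, then $H_{VV'}$ has rank $s$ and is negligible. Otherwise its largest straddled gap is still $\gamma_s$. Apply (A.4) to $H_{VV'}$ and divide by the coefficient on the left. By Lemma 4, every term except the splits at $\gamma_s$ contributes $o(1/\Pi_{s-1})$.

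Among those splits, only a division of the merged vertex into two pairs can be nonzero. It either restores $H$, which is negligible, or both $V$ and $V'$ straddle the gap and it produces the regrouped graph $H'$. There are two cases.

- If $c_H\ge4$, then $s\ge2$, and $H'$ has rank at least $s-1$ and still straddles $\gamma_s$. By (A.5), $|\Psi(H')|\le C/(\gamma_s\Pi_{s-2})=o(1/\Pi_{s-1})$.
- If $c_H=2$, the merged vertex is the only one that straddles $\gamma_s$. Hence $\Psi(H_{VV'})=\Psi(H')+o(1/\Pi_{s-1})$.

In the second case (A.6) becomes $\Pi_s\Psi(H)=\frac12\Pi_{s-1}\Psi(H')+o(1)$, which completes the induction. ∎

#### Step 4. The spectrum and the Liouville equation

Put $W(\beta)=w^\circ([0,\beta])$ and define

$$y_1=W,\qquad y_k(\beta)=\frac k2\int_0^\beta\sum_{j=1}^{k-1}y_j(b)\,y_{k-j}(b)\,db\quad(k\ge2). \tag{A.7}$$

Recursions of this type occur in additive coagulation (Aldous 1999). Related spectral equations describe products of Gaussian matrices and sums of such products (Gautié et al. 2021; Li et al. 2026). Here the recursion is derived from the genealogy.

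**Lemma 6.** *For every $k\ge1$, $D^{k-1}\operatorname{tr}(K^\circ)^k\to y_k(1)$ in $L^2$.*

*Proof.* The case $k=1$ follows from Lemma 3, so let $k\ge2$. Write $X=DK^\circ=\sum_xA_x$, collecting all layers at position $x$. Then $A_x\succeq0$ and $\operatorname{tr}A_x\le\varepsilon$, where $\varepsilon=CD/M\to0$. Use the norms $\|X\|_k=(D^{-1}\operatorname{tr}|X|^k)^{1/k}$. For $\iota=1,2$, expand $\|X\|_k^{\iota k}$ as a sum over $\iota k$ positions. Let $S_\iota$ be the part in which all positions are distinct.

*Repeated positions.* We use the method of Pisier (2000). By Möbius inversion, $\|X\|_k^{\iota k}-S_\iota$ is a fixed linear combination of sums in which at least two indices are constrained to be equal. Write each constraint as $1\{x=x'\}=E\epsilon_x\epsilon_{x'}$, with an independent sequence of random signs for each. Every factor then becomes either $X$ or a sum $\sum_x\epsilon_xA_x$ with independent signs. At least two factors are of the second kind.

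The noncommutative Khintchine inequality (Lust-Piquard 1986), combined with Kahane's inequality, states that

$$\Big(E_\epsilon\Big\|\sum_x\epsilon_xA_x\Big\|_k^{2k}\Big)^{1/(2k)}\le C_k\Big\|\Big(\sum_xA_x^2\Big)^{1/2}\Big\|_k .$$

Here $\sum A_x^2\preceq\varepsilon X$, $\|X\|_{k/2}\le\max(\|X\|_1,\|X\|_k)$ and $\|X\|_1\le C$. Hölder's inequality gives

$$\big|\,\|X\|_k^{\iota k}-S_\iota\big|\le C\varepsilon\,(1+\|X\|_k^{\iota k}).$$

It therefore suffices to prove that $ES_\iota\to y_k(1)^\iota$.

*One cycle.* Each term of $ES_1$ is a multiple of $\Psi(H)/\prod v_e$ for a cycle $H$ of rank $k-1$. Lemma 4 bounds this ratio by $C/\prod d_j$. Summed over sets of $k$ positions, $1/\prod d_j$ has total mass asymptotic to $M(\log M)^{k-1}$. Under this weighting, the exponents $b_j=\log d_j/\log M$ become independent and uniform on $[0,1]$. Outside a set of vanishing relative weight, the gaps are separated from one another, from 1, and from the rates by a factor $\log M$. Lemma 5 applies there, uniformly by a subsequence argument.

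Admissibility imposes two conditions. First, each site's rate must be of smaller order than each gap adjacent to it. Summing over layers, this gives the $i$th position the weight $W\{\min(b_{i-1},b_i)\}$.

Second, the sites to the left of the largest gap must form an arc of the cycle, and the same must hold recursively after each arc is closed into a cycle. Let $N_k(b)$ count the orderings of the $k$ sites in the trace with this property, with $N_1=1$. Such an ordering is given by an admissible ordering of each arc and one of $k$ rotations. So if $b_j$ is the largest exponent,

$$N_k(b)=k\,N_j(b_1,\dots,b_{j-1})\,N_{k-j}(b_{j+1},\dots,b_{k-1}).$$

An admissible term has $\Psi(H)/\prod v_e\sim\prod(rd_j)^{-1}$, and $D\log M/(rM)=1/2$. Hence $ES_1$ converges to the value at $\beta=1$ of

$$2^{-(k-1)}\int_{[0,\beta]^{k-1}}N_k(b)\prod_{i=1}^kW\{\min(b_{i-1},b_i)\}\,db,\qquad b_0=b_k=\beta.$$

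Conditioning on the largest coordinate shows that these integrals satisfy (A.7).

*Two cycles.* The graphs in $ES_2$ have rank $2k-2$, so the bound of Lemma 4 omits only the largest gap. Its total mass is $O\{M^2(\log M)^{2k-2}\}$. Outside a set of vanishing relative weight, the largest gap exceeds $M/\log M$, and the other gaps are below $M/(\log M)^2$ and separated as before. Admissibility then means that the largest gap separates the two cycles and that each cycle is admissible. The locations of the two cycles contribute $\{1+o(1)\}M^2$, so the sum factorizes and $ES_2\to y_k(1)^2$. ∎

The numbers $t_k=k^{k-1}/k!$ satisfy Cayley's identity $(k-1)t_k=\frac k2\sum_jt_jt_{k-j}$. By induction, $y_k(\beta)\le|w^\circ|^k\beta^{k-1}t_k\le(e|w^\circ|)^k$. Let $\lambda_i$ be the eigenvalues of $K^\circ$. By the method of moments, $\sum_i\lambda_i\delta_{D\lambda_i}$ converges weakly in probability to a compactly supported measure $\nu$ with $\int x^{k-1}d\nu=y_k(1)$. In particular,

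$$\operatorname{tr}K^\circ(\mathbb I+sDK^\circ)^{-1}\to\int\frac{\nu(dx)}{1+sx}\quad\text{in probability, for every }s>0. \tag{A.8}$$

We now identify this limit. For small $s$, the series $\mathcal Y(\beta,s)=\sum_k(-1)^{k-1}y_k(\beta)s^k$ converges. It satisfies

$$\mathcal Y(\beta,s)=sW(\beta)-\int_0^\beta s\,\mathcal Y\,\partial_s\mathcal Y\,db,\qquad\mathcal Y(1,s)=s\int\frac{\nu(dx)}{1+sx}.$$

For $t>0$, define $S$ and $y$ by

$$S(0)=t,\qquad(\log S)'=y,\qquad y(\beta)=\int_{[0,\beta]}S\,dw^\circ .$$

This is a finite recursion over the atoms of $w^\circ$. Both $S(1)$ and $y(1)$ are analytic in $t$, and $t\mapsto S(1)$ is an increasing bijection of $(0,\infty)$.

Along the curve $(\log S)'=\mathcal Y(\beta,S)$, the value of $\mathcal Y$ is constant between atoms and jumps by $S\,w^\circ(\{\beta\})$ at an atom. So $\mathcal Y\{\beta,S(\beta)\}=y(\beta)$ for small $t$. This gives $y(1)/S(1)=\int\nu(dx)/\{1+S(1)x\}$ for small $t$, and then for all $t>0$ by analyticity.

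Put $s=S(1)$ and $u=\log(s/S)$. The recursion is equivalent to the first equation of (5) with $\alpha/\kappa$ replaced by $s$. That equation therefore has a unique solution $u_s$ for each $s>0$, and

$$\int e^{-u_s}dw^\circ=\int\frac{\nu(dx)}{1+sx}.$$

For $w=w^\circ+\omega\delta_1$ with $\omega>0$, system (5) reduces to

$$\kappa=\omega+\int\frac{\nu(dx)}{1+\alpha x/\kappa}. \tag{A.9}$$

After division by $\kappa$, the right side decreases strictly from $\infty$ to 0, so there is exactly one root. Every finitely supported $w^\circ$ can be realized by layers, and this proves (i).

#### Step 5. The sample Gram matrix

Let $N=n+1$. Let $G$ be the Gram matrix of $K$ on $Z_0,\dots,Z_n$, and put $Q=(G+\tau\mathbb I)^{-1}$ and $w=w_K+\tau\delta_1$.

**Lemma 7.** *$Q_{00}\to1/\kappa(w)$ in probability.*

*Proof.* By exchangeability, it suffices to show that $N^{-1}\sum_i|Q_{ii}-1/\kappa|\to0$ in probability. This property is unaffected by changing $Q$ by $o_p(\sqrt n)$ in Frobenius norm. By Lemma 3, we may replace $Q$ by $(XX^\top+\omega\mathbb I)^{-1}$. Here $\omega=w(\{1\})$, and the rows of $X$ are the feature vectors of $K^\circ$, whose entries are $O(M^{-1/2})$.

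By the resolvent identity, this inverse is Lipschitz in $X$ for the Frobenius norm. A rank-one change of $X$ changes it by $O(1)$ in that norm. We may therefore perturb $X$ by $o_p(\sqrt n)$, and change the centering freely.

*Coupling with mosaics.* Put $\rho=r(M-1)$, $\Lambda=\frac14\log\log M$ and $t_0=2\Lambda/\rho$. Trace each sampled haplotype back for time $t_0$ with recombination only. Each lineage branches at rate $\rho/2$ at a uniform link, so we obtain independent Yule trees. Give their leaves independent haplotypes from an independent stationary population $\mu'$. Given $\mu'$, this produces independent *mosaics*. In a mosaic each link is cut independently with probability $\delta=1-e^{-rt_0/2}$, and the pieces are independent draws from $\mu'$. Note that $\delta M\sim\Lambda$.

To recover the true genealogy, place a rate-one clock on each pair of lineages. When it rings for two lineages still in use, merge one into the other. The probability that any clock involving a given tree rings is at most $CNe^{2\Lambda}/\rho=O\{(\log M)^{-1/2}\}$. If none does, the true haplotype equals its mosaic except for mutations. These change an expected fraction $O(t_0\max_j\ell_j)=o(1)$ of the sites, since all layers have exponent below 1.

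We may thus assume that the rows $x_i$ of $X$ are mosaics, centered under $\mu'$.

*Their covariance.* Let $\Sigma'$ be the feature covariance under $\mu'$. Its nonzero eigenvalues have the same law as those of $K^\circ$. The mosaic covariance $\Sigma$ multiplies each entry at distance $d$ by $(1-\delta)^d$. It has the same trace, and by Lemma 2(a),

$$E\|\Sigma-\Sigma'\|_F^2\le\frac CM\sum_{d\le M}\frac{\min(1,\delta d)^2}{d}=o(1/D).$$

Write $x/(1+sDx)=x-sD\phi(x)^2$, where $\phi(x)=x/\sqrt{1+sDx}$ is 1-Lipschitz. The Hoffman–Wielandt inequality then shows that (A.8) holds for $\Sigma$. By monotonicity it holds locally uniformly in $s$. Also, Lemma 6 with $k=4$ gives $\|\Sigma\|=o_p(D^{-1/2})$. We work conditionally on $\mu'$ from here on.

*Quadratic forms.* Let $A$ be symmetric with $\|A\|\le1$. Given the cuts, $x_0$ is a sum of independent centered vectors, one for each piece $J$, with squared norms at most $C|J|/M$. The conditional variance of $x_0^\top Ax_0$ is therefore at most $C\sum_J(|J|/M)^2+2\|\Sigma'\|_F^2$. The first term has mean $O\{1/(\delta M)\}$.

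Cutting a piece $J$ at one more link changes the conditional mean by at most $C|J|/M$. By the Efron–Stein inequality, the variance of the conditional mean is at most $CM\delta\,(\delta M)^{-2}$. Altogether,

$$\sup_{\|A\|\le1}\mathrm{Var}(x_0^\top Ax_0)\le C/\Lambda+2\|\Sigma'\|_F^2\to0. \tag{A.10}$$

*The fixed point.* We finish with the resolvent argument of Bai and Zhou (2008). Let $R=(X^\top X+\omega\mathbb I)^{-1}$, and let $R_0$ be the same matrix without row 0. Put $t=E\operatorname{tr}\Sigma R_0$, which is bounded.

Removing a row changes $\operatorname{tr}\Sigma R$ by at most $\|\Sigma\|/\omega$. Efron–Stein thus gives $\mathrm{Var}(\operatorname{tr}\Sigma R_0)=O(N\|\Sigma\|^2)\to0$. With (A.10), we obtain $x_0^\top R_0x_0-t\to0$ in $L^2$. The Schur complement formula gives

$$1/Q_{00}=\omega(1+x_0^\top R_0x_0)=\kappa_N+o_p(1),\qquad\kappa_N=\omega(1+t).$$

Let $B=\{N\Sigma/(1+t)+\omega\mathbb I\}^{-1}$, so that $\|NB\Sigma\|\le1+t$. The resolvent identity and $Rx_0=R_0x_0/(1+x_0^\top R_0x_0)$ give

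$$E\operatorname{tr}\Sigma(R-B)=\frac{N\,E\operatorname{tr}(\Sigma B\Sigma R)}{1+t}-E\,\frac{N\,x_0^\top B\Sigma R_0x_0}{1+x_0^\top R_0x_0}.$$

The last numerator is bounded, so its denominator may be replaced by $1+t$ at cost $o(1)$. The remaining difference is $O(\|\Sigma\|)$. Hence $t=\operatorname{tr}\Sigma B+o(1)$, which reads

$$\kappa_N=\omega+\operatorname{tr}\Sigma(\mathbb I+N\Sigma/\kappa_N)^{-1}+o(1).$$

By (A.8) and uniqueness in (A.9), $\kappa_N\to\kappa(w)$ in probability. ∎

#### Step 6. The prediction error

Let $\Gamma$ be the second-moment matrix of $\mathbf Y=(Y_0,\dots,Y_n)^\top$, given $\mu$ and the haplotypes. Let $G_*$ be the Gram matrix of $K_*$, and put $\Gamma_0=c^2G_*+(1-c^2|w_*|)\mathbb I$. Step 2 gives $E\|\Gamma_0\|_F^2=O(n)$. We claim that

$$E\|\Gamma-\Gamma_0\|_*=o(n). \tag{A.11}$$

Under (G) the two matrices are equal. Under (B), let $f_i$ and $c_i$ be the conditional means of $f\{h(Z_i)\}$ and $f'\{h(Z_i)\}$. Lemma 3 gives $f_i\to0$, $c_i\to c$ and $\Gamma_{ii}\to1$ in $L^2$. Since $f''$ is bounded, differentiating a bivariate Gaussian expectation twice in its covariance gives

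$$\Gamma_{ij}=f_if_j+c_ic_j(G_*)_{ij}+O\{(G_*)_{ij}^2\},\qquad i\ne j.$$

The matrix $(f_if_j)$ and the diagonal correction have expected nuclear norm $o(n)$. So does the matrix with entries $(c_ic_j-c^2)(G_*)_{ij}$, as one sees by factoring $G_*$ and using $\|AB\|_*\le\|A\|_F\|B\|_F$. By Lemma 3, the remainder has expected squared Frobenius norm $n^2o(1/D)=o(n)$. Its expected nuclear norm is therefore $o(n)$, which proves (A.11).

The leave-one-out identity is $Y_0-\hat Y=(Q\mathbf Y)_0/Q_{00}$. Hence $\mathcal E=E\{(Q\Gamma Q)_{00}/Q_{00}^2\}$, where $Q_{00}$ is bounded above and away from zero. By exchangeability and (A.11), we may replace $\Gamma$ by $\Gamma_0$. Exchangeability also shows that $(Q\Gamma_0Q)_{00}$ is bounded in $L^2$. Lemma 7 then gives

$$\mathcal E=\kappa(w)^2\,N^{-1}E\operatorname{tr}(Q\Gamma_0Q)+o(1).$$

For $t>0$, put $Q_t=(G+\tau\mathbb I+t\Gamma_0)^{-1}$. Lemma 7, applied to $K+tc^2K_*$, gives $N^{-1}E\operatorname{tr}Q_t\to1/\kappa(w+tp)$. Two applications of the resolvent identity give

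$$\big|\operatorname{tr}(Q\Gamma_0Q)-t^{-1}\operatorname{tr}(Q-Q_t)\big|\le t\,\tau^{-3}\|\Gamma_0\|_F^2 .$$

Let $M\to\infty$ and then $t\downarrow0$. This shows that the derivative in (8) exists and is the limit of $\mathcal E$. By (5), $\kappa\{(1+t)p\}=(1+t)\kappa(p)$, which completes (ii).

Given $\mu$ and the haplotypes, the smallest error of a linear predictor is $1/(\Gamma^{-1})_{00}$. Under (G) the outcomes are jointly Gaussian, so this is the smallest error of any predictor. In both models $\Gamma\succeq C^{-1}\mathbb I$, because the mean conditional variance of each outcome is bounded below. Thus (A.11) gives $E\|\Gamma^{-1}-\Gamma_0^{-1}\|_*=o(n)$. Exchangeability, Lemma 7 and bounded convergence now yield $E\{1/(\Gamma^{-1})_{00}\}\to\kappa(p)$. This proves (iii). ∎

### A.2 The error of a linear score

Apply (5) to $\delta_0+\tau\delta_1+tp$. With $s=\alpha/\kappa$ and $A=se^{-u(0)}$, it gives

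$$\log(s/A)=A+ts\int(1-\beta)e^{-u}dp,\qquad\alpha=\tau s+A+ts\int e^{-u}dp,$$

and $u(\beta)=(1-\beta)A+O(t)$. At $t=0$ we have $A=y$ and $\tau s=\alpha-y$. Implicit differentiation at $t=0$ gives the nonsingular system

$$\frac{s'}s=\Big(1+\frac1y\Big)A'+s\int(1-\beta)e^{-(1-\beta)y}dp,\qquad0=(\alpha-y)\frac{s'}s+A'+s\int e^{-(1-\beta)y}dp .$$

Eliminating $A'$ and using $\kappa'=-\kappa s'/s$ yields (9).

For the first consequence in Section 4.2, take $w$ proportional to $p$, or let $\tau\to\infty$ if $p=\delta_1$. For the second, take $y=\sqrt\alpha$ and note that $\kappa(p)\ge p(\{1\})$. For the third, (5) gives $\kappa(p)=1-\alpha\int_0^1P^2+O(\alpha^2)$. Meanwhile (9) equals $1-2y\int_0^1P+y^2/\alpha+O(\alpha^2)$, uniformly in $0<y<\alpha$. Minimizing over $y$ gives the stated difference.

### A.3 The naive Bayes bound

**Theorem 2.** *Assume (G) and $n/D\to\alpha\in(0,\infty)$. For every predictor of the form (10) and every deterministic sequence of weights $\gamma$, both inequalities in (11) hold.*

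**Proof**—Rescale so that $E\operatorname{tr}k_I=1$, and put $\tilde K=(L/M)\sum_Ik_I$. We first show that

$$E\|\tilde K-K^0\|_F^2=o(1/D). \tag{A.12}$$

The difference is an average of kernels $k'_I$ with the expansion in (10) and with $E\operatorname{tr}k'_I=0$. For gene-sets $I,J$ separated by $d$ links,

$$\operatorname{tr}(k'_Ik'_J)=\sum b'_{AA'}(\mu_I)\,b'_{BB'}(\mu_J)\,\Delta(A,B)\,\Delta(A',B').$$

Suppose first that $b'$ is polynomial, and apply the generator of (1) to this expression. The $d$ separating links multiply it by $-rd$. The covariation of the two $\Delta$ factors has rate

$$\mathrm{Cov}_\mu(\chi_A,\chi_{A'})\,\mathrm{Cov}_\mu(\chi_B,\chi_{B'})+O(\Delta_{\max}),$$

where $\Delta_{\max}$ is the largest $|\Delta|$ over subsets of $I$ and $J$. Since $L$ is fixed, all other terms are $O(\Delta_{\max})$. Stationarity and Lemmas 1 and 2(a) give

$$rd\,E\operatorname{tr}(k'_Ik'_J)=E(\operatorname{tr}k'_I\operatorname{tr}k'_J)+o(1)\to(E\operatorname{tr}k'_I)^2\qquad(d\to\infty).$$

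By Lemma 2(a) and uniform polynomial approximation, this limit also holds for continuous $b'$. In our case it is zero, and summing over $I,J$ proves (A.12).

Write $\hat Y_{\rm NB}$ as a multiple of $T=\sum_{j=1}^n\tilde K(Z_0,Z_j)Y_j$. Its error is at least $EY_0^2-(EY_0T)^2/ET^2$, and $EY_0^2\to1$. We have

$$EY_0T=nc^2E\operatorname{tr}(\tilde KK_*),\qquad ET^2=nE\{\Gamma_{11}\tilde K(Z_0,Z_1)^2\}+n(n-1)c^2E\operatorname{tr}(\tilde KK_*\tilde K).$$

By (A.7), $y_2(1)=\int_0^1W^2$ and $y_3(1)=3\int_0^1W(\beta)\int_0^\beta W^2(b)\,db\,d\beta$. Apply Lemma 6 to $K^0+tc^2K_*^\circ$, for which $W=1+tP$ on $[0,1)$. Comparing coefficients of $t$ gives

$$Dc^2E\operatorname{tr}(K^0K_*^\circ)\to\int_0^1P,\qquad D^2c^2E\operatorname{tr}(K^0K_*^\circ K^0)\to\int_0^1(2-\beta)P(\beta)\,d\beta. \tag{A.13}$$

With (A.12) and Lemma 3, the first limit gives $EY_0T\to\alpha\int_0^1P$.

In the first term of $ET^2$, the factor $\Gamma_{11}$ is bounded and tends to 1 in $L^2$. By (A.12) we may replace $\tilde K$ by $K^0$. Let $x$ be the feature vector of $Z_1$ for $K^0$, with covariance $\Sigma$. Averaging $K^0(Z_0,Z_1)^2$ over $Z_0$ gives $x^\top\Sigma x$, and

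$$E(x^\top\Sigma x)^2\le CE\operatorname{tr}\Sigma^3=O(D^{-2}).$$

Since $DE\operatorname{tr}\Sigma^2\to1$, the first term tends to $\alpha$.

For the second term, put $X=D\tilde K$, $X_0=DK^0$, $V=Dc^2K_*$ and $V_0=Dc^2K_*^\circ$. Let $X_B$ be $X_0$ with its eigenvalues truncated at $B$. Since $V\succeq0$,

$$\operatorname{tr}(XVX)\ge2\operatorname{tr}(X_BVX)-\operatorname{tr}(X_BVX_B).$$

For fixed $B$, replacing $X,V$ by $X_0,V_0$ changes the mean of the right side by $o(D)$. This follows from (A.12), Lemma 3 and Cauchy–Schwarz. After the replacement, the right side equals

$$\operatorname{tr}(X_0V_0X_0)-\operatorname{tr}\{(X_0-X_B)V_0(X_0-X_B)\}.$$

We have $\operatorname{tr}(X_0-X_B)^3\le\operatorname{tr}X_0^4/B$. Hölder's inequality and Lemma 6 then bound the mean of the subtracted term by $CDB^{-2/3}$. Letting $B\to\infty$ and using (A.13),

$$\liminf ET^2\ge\alpha+\alpha^2\int_0^1(2-\beta)P(\beta)\,d\beta .$$

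This proves the first inequality in (11).

Finally, put $\ell(\beta)=1-\beta$. Then $\int_0^1P=\int\ell\,dp$ and $\int_0^1(2-\beta)P(\beta)\,d\beta=\int(\ell+\ell^2/2)\,dp$. By Cauchy–Schwarz,

$$\Big(\int\ell\,dp\Big)^2\le\int(\ell+\ell^2/2)\,dp\ \int_{[0,1)}\frac{\ell}{1+\ell/2}\,dp .$$

The last integrand is at most $2/3$, which proves the second inequality. ∎
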